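# The Budget-Fidelity Trade-off with Two Workers, and the Two-Description Rate-Distortion Region, Are Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

In crowdsourcing (CS), a taskmaster buys answers from unreliable workers in order to label a dataset. Lahouti and Hassibi cast this as joint source-channel coding and found the optimal budget-fidelity trade-off for a large crowd. In this work, the same design problem is studied for two workers, each of whom is either a spammer or a hammer. We prove that no algorithm, given the labels' distribution, the distortion function and the hammer probability, can approximate the optimal budget to within any fixed number of queries per item. The two-worker problem is a case of the classical multiple descriptions problem. It follows that the two-description rate-distortion region of a finite memoryless source is uncomputable, and has no single-letter characterization with computable cardinality bounds. We also show, by an elementary example, that the Zhang–Berger inner bound can overestimate the necessary excess rate by an arbitrarily large factor.

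## 1 Introduction

Crowdsourcing obtains labels for a large dataset from paid workers of unknown quality. Its basic design question is how much fidelity a given budget can buy. Lahouti and Hassibi [1] posed this question over all query schemes and all inference algorithms, treating the labels as a source and the workers as channels. For a large crowd the unknown skills average out, and the optimal budget is a rate-distortion function divided by a capacity.

In a small crowd the skills do not average out. Consider two workers from the spammer-hammer model [2], in which a worker answers either always correctly or always at random. The queries given to each worker must be useful alone, in case the other is a spammer. They should also overlap little, in case both are hammers. This is the *multiple descriptions* problem with two descriptions, a long-standing open problem of network information theory [8, Chapter 13].

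El Gamal and Cover [3] gave an achievable region for two descriptions. It is tight for a Gaussian source with squared error [4], when there is no excess rate [5], and when one side decoder reproduces a function of the source losslessly [6]. Zhang and Berger [7] enlarged the region by adding a common message. Structured codes give further gains with three or more descriptions [9]. For two descriptions we know of no earlier example that beats the Zhang–Berger region.

Körner [10] raised the general question of computable characterizations in multi-terminal information theory. Exact solvability of network coding is undecidable [11]. Uncomputability has recently been shown for several channel coding problems: relay and interference channels (by Peng; see the account in [12]), Gaussian networks [12], and quantum channels [13]. The closest work in method is [13]. It starts from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick [14, 15], takes the positions of a block as the points of a group action, and extracts matchings from entropy estimates. Our proof shares that outline. With two descriptions, however, a single encoder knows the whole source and the links are noiseless, so the structure must be forced by the distortion function alone.

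In this work, we construct such a distortion function. It requires two descriptions to share many hash values, each of which costs mutual information. A code saves by using one hash value at two positions of the block. We show that every nearly optimal code must in effect do so, and that the resulting matchings of positions pass a prescribed subgroup test. Section 2 gives the model, Section 3 the results and Section 4 the construction. The proofs are in the appendices.

## 2 Modeling a Crowd of Two

We specialize the model of [1, Section 2] to two workers and yes/no queries.

### 2.1 Labels: Source

The labels $X_1,\dots,X_n$ of a block of items are iid over a finite set $\mathcal X$. In all our constructions they are uniform.

### 2.2 Workers: Channels

Each worker is independently a hammer with probability $q$ and a spammer otherwise, and keeps this state throughout the project. A hammer answers every query correctly. A spammer returns independent uniform bits. The taskmaster does not know the states.

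We let the decoder know them. This does not change the optimum defined below, since a vanishing fraction of queries with known answers identifies the spammers.

### 2.3 Queries and Inference: Descriptions

Queries are non-adaptive and otherwise arbitrary. The correct answers to the queries of worker $i$ form a *description*
$$U_i=f_i(X^n)\in\{0,1\}^{nR_i},\qquad i=1,2.$$
The budget is $R=R_1+R_2$ queries per item. Inference uses one of three decoders, each with output in $\hat{\mathcal X}^n$ for a finite set $\hat{\mathcal X}$. Side decoder $i$ sees $U_i$ and is used when only worker $i$ is a hammer. The central decoder sees both descriptions.

### 2.4 Fidelity and the Design Problem

Let $d:\mathcal X\times\hat{\mathcal X}\to[0,1]$ be a distortion function. Write $D_1,D_2$ for the expected per-item distortions of the side decoders and $D_0$ for that of the central decoder. With two spammers the best distortion is $d_\varnothing=\min_{\hat x}\mathbb E\,d(X,\hat x)$. The average distortion is therefore
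$$D=(1-q)^2d_\varnothing+q(1-q)(D_1+D_2)+q^2D_0. \tag{1}$$
As in [1], $D^*(R^t)$ is the infimum of $D$ over codes of all block lengths with $R\le R^t$. Likewise $R^*(D^t)$ is the infimum of $R$ subject to $D\le D^t$. The *two-description region* is the closure of the set of tuples $(R_1,R_2,D_0,D_1,D_2)$ that some code meets or improves on.

## 3 Limits on Computing the Budget-Fidelity Function

We first recall the best known inner bound and the undecidability theorem that we use. We then state the results.

### 3.1 Background

In the form given in [8], the Zhang–Berger region consists of the tuples with
$$R_i\ge I(X;\hat X_i,V),\quad i=1,2,$$
$$R_1+R_2\ge 2I(X;V)+I(X;\hat X_0,\hat X_1,\hat X_2\mid V)+I(\hat X_1;\hat X_2\mid V), \tag{2}$$
for some $V$ and some reconstructions that meet the distortion constraints. A constant $V$ gives the El Gamal–Cover region. In this general setting the three decoders may have different distortion functions.

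Let $K$ be a ball of positive radius about the identity $1$ in a finitely generated free group. A *test* is a family $\mathcal K$ of subsets of $K$. A right action of the group on $[n]=\{1,\dots,n\}$ *passes* at the point $j$ if
$$\{w\in K:\ j\cdot w=j\}\in\mathcal K.$$

**Theorem 1** ([14, Main Theorem II], combined with [15, Theorem 1.1]). *There is an algorithm that maps a Turing machine to a test $(K,\mathcal K)$ and a rational $\lambda>0$ with the following properties. If the machine halts, some finite action passes at every point. Otherwise, every finite action fails at a fraction at least $\lambda$ of its points.*

The tests in [14] are distributions over finitely many challenges. To obtain the form above, take the conjunction of the challenges of positive probability, and a ball containing all their words. This preserves both alternatives.

### 3.2 Uncomputability Results

**Theorem 2.** *There is an algorithm that, given a Turing machine and an integer $\rho\ge1$, outputs a uniform source on a finite alphabet, a rational distortion function, and rationals $q,R^t,D^t$ and $\gamma>0$, such that:*

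1. *If the machine halts, some code with $R_1=R_2=R^t/2$ has average distortion $D^t$.*
2. *If it does not halt, every code with $R_1+R_2\le R^t+\rho$ has average distortion greater than $D^t+\gamma$.*

*Hence no algorithm approximates $D^*$ to a requested precision. For every fixed constant, no algorithm approximates $R^*$ to within that constant.*

**Corollary 1.** *No algorithm, given a finite uniform source, a rational distortion function, a rational tuple and a rational $\gamma>0$, can distinguish the case in which the tuple lies in the two-description region from the case in which its $\ell_\infty$ distance from the region is at least $\gamma$. This holds even for tuples with $R_1=R_2$ and $D_1=D_2$.*

Both are proved in Appendix A. They have the following consequences and limitations.

(i) Suppose a region is defined by inequalities in mutual informations and expected distortions, over test channels with computably bounded alphabets. A grid search then solves the problem of Corollary 1 for that region. So no such formula describes the two-description region. This excludes the Zhang–Berger region and each of its fixed multi-letter extensions. Characterizations with unbounded alphabets, in the sense of [18], are not excluded.

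(ii) Enumerating codes approximates $D^*$ from above, so the obstruction lies in the converse bounds. Apply Theorem 2 to a machine that searches for a contradiction in ZFC. If ZFC is consistent, the resulting instance has $R^*(D^t)\ge R^t+\rho$. Yet ZFC cannot prove even $R^*(D^t)>R^t$, since it would then prove its own consistency.

(iii) The alphabets are large, and the distortion function, $q$ and $\gamma$ depend on the machine. The theorem rules out a general solution. It does not decide particular cases such as binary labels with Hamming distortion.

The next result isolates the gain that single-letter schemes miss. Its proof, in Appendix B, does not use Theorem 1.

**Theorem 3.** *For every integer $t\ge2$ and every $\epsilon>0$, there are a finite uniform source, three $\{0,1\}$-valued distortion functions and a number $\beta>0$ with the following property. Zero distortion at all three decoders is achievable with sum rate $H(X)+\beta$, while every zero-distortion point of the Zhang–Berger region has sum rate at least $H(X)+(1-\epsilon)t\beta$.*

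## 4 Tables and Audits

In this section we build the instance of Theorem 2. Let $r\ge2$ be a large integer and let $N=2^\nu$ with $\nu\ge r$. A *symbol* is an element of $[N]$. From now on lengths are counted in symbols and entropies are taken to base $N$. One bit thus counts for at most $1/r$.

### 4.1 Probes and Tags

A random variable $\xi$ is *light given* $W$ on the event that its value has conditional probability at most $N^{-2}$ given $W$. Otherwise it is *heavy*. Given $W$, a heavy value can be specified by two symbols.

The first lemma says that knowing a hash of someone else's data costs one symbol of mutual information, unless the data or the probe is nearly predictable. It rests on the random two-source extractor of Chor and Goldreich [16].

**Lemma 1.** *Let $\ell_1,\ell_2\ge2$ and $N>3(\ell_1+\ell_2+1)\ln N$. One can compute a function $h:[N]^{\ell_1}\times[N]^{\ell_2}\to[N]$ such that, for all jointly distributed $a$, $b=(p,v)$ and $W$,*
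$$I(a;b\mid W)\ \ge\ \Pr\big(v=h(a,p),\ \text{and both $a$ and $b$ are light given }W\big)-2/\nu .$$

We call $b=(p,v)$ a *probe* and $p$ its *seed*.

A distortion function compares each decoder's output with the source, and never the two outputs with each other. We impose joint constraints through *tags*. Let $\mathcal Z$ be a finite set of *statements* with a symmetric, reflexive relation called *conflict*. Choose index sets $\Gamma(z)$, $z\in\mathcal Z$, of equal size, such that $\Gamma(z)$ meets $\Gamma(z')$ exactly when $z$ and $z'$ conflict. To do so, use one index for each conflicting pair and pad with private indices.

For each index, append to the label an independent uniform string, a tag, of length
$$g=r\big(\lceil\log_N|\mathcal Z|\rceil+1\big).$$
A *report* is a statement $z$ together with claimed values for the tags in $\Gamma(z)$. It is *correct* if the statement is true of the label and these values are right.

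**Lemma 2.** *Let $G$ be the tags of $n$ items. For $i=1,2$, let a sequence of $n$ reports be computed from $(U_i,W)$, where $U_1,U_2,W$ are arbitrary random variables. Let $F_0$ be the set of positions at which both reports are correct and their statements conflict. Then*
$$\mathbb E|F_0|\le\big(4n+I(U_1;U_2\mid W)+I(G;W)\big)/r .$$

Lemmas 1 and 2 are proved in Appendix C.

### 4.2 The Instance

Fix a test $(K,\mathcal K)$ and put $k=|K|$. There are two kinds of statements.

**Tables.** A *pattern* is a map $c:K\to[k]$ with $\{w:c(w)=c(1)\}\in\mathcal K$. A *record* has one field for each $w\in K$. Field $1$ has length $r^2$ and the other fields have length $r$, so a record has length
$$\ell=r^2+(k-1)r.$$
There are $2k$ *slot types*, in two families $(x_w)_{w\in K}$ and $(y_w)_{w\in K}$. The types $x_1$ and $y_1$ are *primary*. A *table* consists of a pattern and one record for each slot type.

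**Checks.** A *check* selects a left and a right ordered pair of slots of a table, possibly depending on its pattern. We use all the checks below, numbered $e=1,\dots,m$.

| Check | Left pair | Right pair |
|---|---|---|
| Copy, $w\in K\setminus\{1\}$ | $(x_1,x_1)$ | $(x_w,x_w)$ |
| Copy, $w\in K\setminus\{1\}$ | $(y_1,y_1)$ | $(y_w,y_w)$ |
| Product, $u,w,uw\in K$ | $(y_1,x_w)$ | $(y_u,x_{uw})$ |
| Fixed point, $w\in K$ | $(x_1,x_1)$ | $(x_1,x_w)$ if $c(w)=c(1)$, else $(x_1,x_1)$ |
| Color, $w\in K$, $i\in[k]$ | $(x_1,x_1)$ if $c(1)=i$, else $(x_1,y_1)$ | $(x_w,x_w)$ if $c(w)=i$, else $(x_w,y_w)$ |

The *value* of a pair is the corresponding pair of records. In each check, the first slot of the left pair has a fixed primary type. The second slot either equals the first or belongs to the other family.

**Audits.** A seed for check $e$ has a short part of length $r^{2e+1}$ and a long part of length $r^{2e+2}$. Let $h_e$ be given by Lemma 1 for pairs of records and these seeds. An *audit* consists of a left and a right probe for each check.

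A table and an audit are *compatible* if each probe $(p,v)$ of each check $e$ satisfies $v=h_e(a,p)$, where $a$ is the value of the corresponding pair. Two statements conflict unless they are a compatible table and audit.

**Labels.** A label consists of the following independent uniform strings:

- for each slot type $\tau\in\{x_w,y_w\}$, $w\in K$, a string $Y_\tau$ as long as field $w$;
- for each check $e$, strings $Y_e'$ and $Y_e''$ of lengths $r^{2e+1}$ and $r^{2e+2}$;
- the tags.

A table is *true* if, for every $w$ and $\tau\in\{x_w,y_w\}$, field $w$ of its record in slot $\tau$ equals $Y_\tau$. An audit is *true* if, for every $e$, the short part of its left seed is $Y'_e$ and the long part of its right seed is $Y''_e$. We call these fields and parts *prescribed*. The rest of a statement may be chosen freely.

**Distortion.** Let $L$ be the length of a label and put $\delta=1/(rL)$. A reconstruction is either a label or a report. Its distortion is $0$ if it is the exact label, $\delta^2$ if it is a correct report, and $1$ otherwise. Finally,
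$$q=1-\delta,\qquad R^t=\nu(L+m),\qquad D^t=\delta^2d_\varnothing+2(1-\delta)\delta^3,\qquad \gamma=\delta^3. \tag{3}$$

### 4.3 The Cost of Compatibility

The budget in (3) exceeds the length of a label by $m$ symbols, while an audit contains $2m$ hash values. It suffices if the left and right pairs of each check can be matched across the block, so that every hash value is used twice. An action that passes the test provides such matchings. The next theorem shows that nothing else does as well.

The *deficit* of a random string is its length minus its entropy.

**Theorem 4.** *Suppose every finite action fails $(K,\mathcal K)$ at a fraction at least $\lambda$ of its points. Let $A$ be a random sequence of $n$ tables and $B$ a random sequence of $n$ audits, compatible at every position. Let $V$ be any finite random variable. Let $\Delta$ be the deficit of the string of all prescribed fields and parts of $A$ and $B$, and put*
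$$\Lambda=n+\Delta+I(A;B,V)+H(V)/r^2 .$$
*Then*
$$I(A;B\mid V)\ \ge\ (m+\lambda/C)\,n-C\Lambda/r ,$$
*where $C$ depends only on the test and is computable from it.*

The proof is in Appendix D.

## Appendices

Constants in $O(\cdot)$ depend only on the test and are computable from it. In particular, they do not depend on $r$, $N$ or $n$. We often use the fact that conditioning on a further variable $\Sigma$ changes a conditional mutual information by at most $H(\Sigma)$.

## A Proof of Theorem 2 and Corollary 1

Obtain $(K,\mathcal K)$ and $\lambda$ from Theorem 1. The integer $r$ is fixed below in terms of these alone. Then take $\nu\ge\rho r$ large enough for Lemma 1 to apply to every check, and form the instance of Section 4.2.

**The machine halts.** Take an action on $[n]$ that passes everywhere, and use block length $n$. The graph joining $j$ to $j\cdot w\ne j$, for $w\in K$, has degrees below $k$. Let $\chi:[n]\to[k]$ be a proper coloring of it. Then $c_j(w)=\chi(j\cdot w)$ is a pattern, because $c_j(w)=c_j(1)$ exactly when $j\cdot w=j$.

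Define the $x$-record of a point $i$ by letting its field $w$ be the string $Y_{x_w}$ of item $i\cdot w^{-1}$. Put the $x$-record of $j\cdot w$ in slot $x_w$ of table $j$. Do the same for $y$. All these tables are true.

For each check $e$ there is a permutation $\phi$ such that the right pair at $j$ and the left pair at $\phi(j)$ have the same value:

- $\phi(j)=j\cdot w$ for copy and color checks;
- $\phi(j)=j\cdot u$ for product checks;
- $\phi(j)=j$ for fixed-point checks.

Give these two pairs the same probe. Its seed consists of $Y'_e$ of item $\phi(j)$ and $Y''_e$ of item $j$, and its last symbol is the required hash value. The audits are then true and compatible with the tables.

The first description lists the strings $Y_\tau$, the tags named by the tables, and then the tags named by neither statement. The second lists the strings $Y'_e,Y''_e$, the $mn$ hash values, and the tags named by the audits. Compatible statements name disjoint sets of tags of fixed size. So both descriptions have fixed lengths, with sum $n(L+m)$ symbols.

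Each description yields correct reports at all positions, and together they yield all labels. Using two blocks with the workers' roles exchanged equalizes the rates. This achieves the tuple
$$(R^t/2,\ R^t/2,\ 0,\ \delta^2,\ \delta^2), \tag{4}$$
and (1) gives $D=D^t$.

**The machine does not halt.** Suppose a code of length $n$ has $R\le R^t+\rho$ and $D\le D^t+\gamma$. By (1) and (3),
$$\delta(1-\delta)(D_1+D_2)+(1-\delta)^2D_0\le3\delta^3 .$$
Hence $D_1+D_2\le6\delta^2$ and $D_0\le12\delta^3$. The central decoder therefore misses the exact label at an expected fraction at most $12\delta$ of the positions. Fano's inequality gives
$$H(X^n\mid U_1,U_2)\le n(12\delta L+1/\nu)=O(n/r).$$
Since $H(U_1)+H(U_2)\le n(L+m+1/r)$, we obtain
$$I(U_1;U_2)\le mn+O(n/r). \tag{5}$$

Whenever a side decoder outputs a label, replace it by a report that is correct for that label. The expected number of incorrect reports is at most $6\delta^2n$.

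Let $F_i$ be the set of positions where both reports are correct, decoder $i$ states a table, and the other decoder states a compatible audit. Lemma 2, with constant $W$, and (5) give
$$\mathbb E(|F_1|+|F_2|)\ge n-O(n/r). \tag{6}$$

Put $\Phi=(F_1,F_2)$, so that $H(\Phi)=O(n/r)$. Let $A^i$ and $B^i$ be the tables and audits stated by decoder $i$ on $F_1\cup F_2$. By data processing and the chain rule,
$$I(U_1;U_2\mid\Phi)\ \ge\ I(A^1;B^2\mid A^2,\Phi)+I(A^2;B^1\mid A^1,\Phi).$$

For each value of $\Phi$, apply Theorem 4 to $(A,B,V)=(A^1,B^2,A^2)$ on the positions $F_1$. Apply it also to $(A^2,B^1,A^1)$ on $F_2$. In both cases the average of $\Lambda$ over $\Phi$ is $O(n)$, for three reasons:

- The prescribed strings are actual source strings, so their average deficit is at most $H(\Phi)$.
- $I(A;B,V\mid\Phi)\le I(U_1;U_2\mid\Phi)=O(n)$.
- $V$ consists of at most $n$ tables, so $H(V\mid\Phi)=O(r^2n)$.

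Together with (5) and (6), this gives
$$mn+O(n/r)\ \ge\ (m+\lambda/C)\,n-O(n/r).$$
Thus $\lambda=O(1/r)$. The implied constant is computable from the test, so we can compute an $r$ for which this is false. This proves the second alternative.

An algorithm approximating $D^*(R^t)$ to within $\gamma/3$, or $R^*(D^t)$ to within $\rho/3$, would decide whether the machine halts. This completes the proof of Theorem 2.

For Corollary 1, use the tuple (4). It lies in the region if the machine halts. A code meeting a tuple within distance $\gamma$ of (4) has $R\le R^t+\rho$ and, by (1), $D\le D^t+\gamma$. No such code exists if the machine does not halt. ∎

## B Proof of Theorem 3

A label consists of two strings $Y,Y'$ of length $r$ and the tags. There are two kinds of statements.

- The first kind is a list $a$ of $t$ strings of length $r$. It is true if it contains $Y$.
- The second kind is a probe $b=(p,v)$, where $p$ is such a list. It is true if $p$ contains $Y'$.

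Take $N\ge t$ large enough for Lemma 1 with $\ell_1=\ell_2=tr$. Two statements conflict unless they are of different kinds and $v=h(a,p)$. Side decoder $i$ has zero distortion exactly when it gives a correct report of kind $i$. The central decoder must reproduce the label.

On a block of $t$ items, use $a=(Y_1,\dots,Y_t)$ and $p=(Y'_1,\dots,Y'_t)$ at every position. Send $a$ in the first description and $(p,h(a,p))$ in the second. Divide the tags as in Appendix A. Only one symbol is redundant, so the sum rate is $H(X)+\beta$ with $\beta=1/t$ symbols.

Now consider a zero-distortion point of the Zhang–Berger region. Since $\hat X_0=X$, (2) reads
$$R_1+R_2\ \ge\ H(X)+I(X;V)+I(\hat X_1;\hat X_2\mid V).$$
We may assume that the last two terms sum to at most $1$, since otherwise we are done.

If $a$ is heavy given $V$, then three symbols specify $Y$. Hence
$$r-1\le H(Y\mid V)\le4+r\Pr(a\text{ is light given }V).$$
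So $a$ is heavy with probability at most $5/r$, and likewise $b$. By Lemma 2 with $n=1$, $U_i=\hat X_i$ and $W=V$, a conflict has probability at most $5/r$. Lemma 1 now gives
$$I(\hat X_1;\hat X_2\mid V)\ge I(a;b\mid V)\ge1-17/r.$$
Since $t\beta=1$, it suffices to take $r\ge17/\epsilon$. ∎

## C Proofs of Lemmas 1 and 2

**Lemma 1.** Choose $h$ uniformly at random. Fix a set of $N^2$ values of $a$ and a set of $N^2$ probes. Count the pairs from these sets with $v=h(a,p)$. Grouped by $(a,p)$, the count is a sum of independent Bernoulli variables with total mean $N^3$. It exceeds $2N^3$ with probability at most $e^{-N^3/3}$.

There are at most $N^{(\ell_1+\ell_2+1)N^2}$ choices of the two sets. So some $h$ has count at most $2N^3$ for all of them, and exhaustive search finds it.

Condition on a value of $W$. Let $\mathcal E$ be the set of pairs $(a,b)$ with both entries light and $v=h(a,p)$. Each marginal law, restricted to its light values, is dominated by a mixture of uniform laws on sets of size $N^2$. The product of the marginals therefore gives $\mathcal E$ probability at most $2/N$. Data processing for relative entropy yields, in bits,
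$$I(a;b)\ge\Pr(\mathcal E)\log_2(N/2)-1.$$
Divide by $\nu$ and average over $W$. ∎

**Lemma 2.** Let $\Theta$ consist of $F_0$ and both sequences of statements. Then $H(\Theta)\le2ng/r$. At each position of $F_0$, select the first tag named by both statements, and let $G^*$ be the selected tags.

Given $(\Theta,W)$, either $U_i$ determines $G^*$. Therefore
$$H(G^*\mid\Theta,W)\le I(U_1;U_2\mid W)+H(\Theta).$$
The unselected tags have conditional entropy at most their expected length. Since $G$ is uniform, this gives
$$H(G^*\mid\Theta,W)\ge g\,\mathbb E|F_0|-I(G;W)-H(\Theta).$$
Combine the two bounds and use $g\ge r$. ∎

## D Proof of Theorem 4

The case $n=0$ is trivial. Put
$$\eta=\Lambda/r+\max\{0,\ I(A;B\mid V)-mn\}.$$
We will prove
$$I(A;B\mid V)\ge mn-O(\Lambda/r)\qquad\text{and}\qquad\lambda n=O(\eta). \tag{7}$$
The first bound gives $\eta\le I(A;B\mid V)-mn+O(\Lambda/r)$. The second then gives the theorem.

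### D.1 Preliminaries

A *slot* is now a pair $(\tau,j)$ of a type and a position. Random sets may depend on $(A,B,V)$ and on additional randomness. A random set of slots or positions has entropy $O(n/r)$, and so does the sequence of patterns.

For a random set $J$ of slots, $A_J$ denotes $J$ together with the records in its slots. We write
$$J\preceq J'\quad\text{if}\quad H(A_J\mid A_{J'})=O(\Lambda).$$
This relation is transitive. It is preserved by taking unions, and by passing to a random subset on the left. Each of these operations is used a bounded number of times. We need three elementary estimates.

**(a)** Let a string $\Xi$ with deficit $\Delta'$ be divided into $O(n)$ blocks. Let $\Xi_J$ be a random selection of blocks, together with their locations, of expected total length $s$. Then
$$s-\Delta'\le H(\Xi_J)\le s+O(n/r). \tag{8}$$
For the lower bound, note that given $\Xi_J$ the rest of $\Xi$ has entropy at most its expected length.

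**(b)** Suppose each of $\xi_1,\dots,\xi_n$ takes at most $N^\theta$ values given $W^*$. Let $W_j$ be a function of $(W^*,\xi_1,\dots,\xi_{j-1})$. Then
$$H(\xi_1,\dots,\xi_n\mid W^*)\le3n+\theta\sum_j\Pr(\xi_j\text{ is light given }W_j). \tag{9}$$
Indeed, describe the variables in order. Use one bit to say whether $\xi_j$ is light, then $\theta$ symbols if it is and two symbols if it is not.

**(c)** Let $\Sigma$ consist of the patterns and boundedly many random sets, and suppose it determines $J$ and $J'$. Then
$$H(A_J\mid A_{J'})\le H(A_J\mid A_{J'},\Sigma,B,V)+O(\Lambda). \tag{10}$$
The difference of the two entropies is at most $H(\Sigma)+I(A;B,V\mid\Sigma)$, which is at most $I(A;B,V)+2H(\Sigma)$.

### D.2 The inequality given by one check

Let $B^e$ be all the probes of check $e$, and put
$$\kappa_e=I(A;B^e\mid V,B^1,\dots,B^{e-1}).$$
Then $\sum_e\kappa_e=I(A;B\mid V)$.

Fix $e$ and a random set $P$ of positions. Let $J_1$ be the set of first slots of the left pairs at positions in $P$. Let $J_2$ be the set of those second slots of these pairs that differ from the first.

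Let $W$ consist of $V,B^1,\dots,B^{e-1}$, the set $P$ and the patterns. Let $Z_j$ be the value of the left pair at $j$ if $j\in P$, and a blank otherwise. Write $a_j$ for the value of the right pair at $j$, and $b^{\mathsf L}_j,b^{\mathsf R}_j$ for the two probes there. Since $Z=(Z_j)$ is a function of $(A,W)$, the chain rule gives
$$\begin{aligned}
\kappa_e+O(n/r)&\ge I(Z;B^e\mid W)+I(A;B^e\mid W,Z)\\
&\ge\sum_jI(Z_j;b_j^{\mathsf L}\mid W,Z_{<j})+\sum_jI(a_j;b_j^{\mathsf R}\mid W,Z,b^{\mathsf R}_{<j}).
\end{aligned} \tag{11}$$
In the rest of this subsection, light and heavy refer to the conditioning shown in (11).

*Most probes are light.* The lengths of the records and of the earlier seeds give $H(A,W)=O(r^{2e}\Lambda)$.

The short parts of the left seeds are prescribed. Given $(A,W)$, they therefore have entropy at least $nr^{2e+1}-O(r^{2e}\Lambda)$. Apply (9) to them with $W^*=(A,W)$ and $\theta=r^{2e+1}$. A probe is light whenever a part of it is. So the expected number of heavy left probes is $O(\Lambda/r)$.

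The long parts of the right seeds are prescribed. Given $(A,W)$, the right probes therefore have entropy at least $nr^{2e+2}-O(r^{2e}\Lambda)$. Apply (9) to them with $\theta=r^{2e+2}+r^{2e+1}+1$. The expected number of heavy right probes is also $O(\Lambda/r)$.

*Light left pairs.* Given $(W,A_{J_2})$, each $Z_j$ takes at most $N^\ell$ values, and $Z$ determines $A_{J_1}$. By (9) and (10),
$$\ell\sum_j\Pr(Z_j\text{ is light})\ge H(A_{J_1}\mid A_{J_2})-O(\Lambda).$$
A blank is never light, because $W$ contains $P$.

*Heavy right pairs.* Let $P'$ be the set of positions at which $a_j$ is heavy. Let $J'$ be the set of slots of the right pairs at these positions. Each of these pairs is specified by two symbols given $(W,Z,B)$. So (10) yields
$$J'\preceq J_1\cup J_2. \tag{12}$$

Applying Lemma 1 to the terms of (11), we conclude that
$$\kappa_e\ \ge\ \frac{H(A_{J_1}\mid A_{J_2})}{\ell}+n-\mathbb E|P'|-O(\Lambda/r). \tag{13}$$

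First take $P=\varnothing$. Then $H(A_{J'})=O(\Lambda)$ by (12). Every slot has a prescribed field of length at least $r$, so (8) gives $\mathbb E|P'|=O(\Lambda/r)$. Hence $\kappa_e\ge n-O(\Lambda/r)$ for every $e$. Summing proves the first bound in (7).

The same lower bounds, applied to the other checks, show that $\kappa_e\le n+O(\eta)$. For arbitrary $P$, (13) therefore becomes
$$\mathbb E|P'|\ \ge\ H(A_{J_1}\mid A_{J_2})/\ell-O(\eta). \tag{14}$$

### D.3 Shadows

Fix a type $\tau=x_w$; the $y$ family is treated in the same way. A *shadow* of a random set $S\subseteq[n]$ is a random set $T\subseteq[n]$ with
$$\{\tau\}\times T\preceq\{x_1\}\times S,\qquad \mathbb E|T|\ge\mathbb E|S|-O(\eta).$$

Every $S$ has a shadow. For $w=1$ take $T=S$. Otherwise apply (12) and (14) to the copy check with $P=S$, and take $T=P'$. Here $J_2$ is empty, $H(A_{J_1})\ge r^2\,\mathbb E|S|-\Delta$ by (8), and $r^2/\ell=1-O(1/r)$.

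Let $\Pi$ be the set of all $2n$ primary slots. Take shadows of $[n]$ for all the other types. The prescribed fields in these shadows and in $\Pi$ have expected total length at least $2\ell n-O(r\eta)$. They have entropy $O(\Lambda)$ given $A_\Pi$. Since $\Lambda\le r\eta$, (8) shows that
$$A_\Pi\text{ has deficit }O(r\eta). \tag{15}$$

Let $\mathcal S,\mathcal S'\subseteq\Pi$ be disjoint random sets. By (8) and (15), $I(A_{\mathcal S};A_{\mathcal S'})=O(r\eta)$. If $J\preceq\mathcal S$ and $J'\preceq\mathcal S'$, then
$$H(A_{J\cap J'})\le H(A_{J\cap J'}\mid A_{\mathcal S})+H(A_{J\cap J'}\mid A_{\mathcal S'})+I(A_{\mathcal S};A_{\mathcal S'})=O(r\eta).$$
Applying (8) to the prescribed fields of $J\cap J'$, we get
$$\mathbb E|J\cap J'|=O(\eta). \tag{16}$$

Shadows therefore respect Boolean relations, in the following sense.

**Claim.** *Let $S^1,S^2,S^3$ be random sets whose membership vector at every position always lies in a fixed set $\mathcal R\subseteq\{0,1\}^3$. Let $T^1,T^2,T^3$ be any shadows of them for the type $\tau$. Then the membership vector of $(T^1,T^2,T^3)$ lies in $\mathcal R$ at all but $O(\eta)$ positions in expectation.*

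*Proof.* For $\alpha\in\mathcal R$, let $T_\alpha$ be a shadow of the set of positions with membership vector $\alpha$. In this proof, "nearly" means up to $O(\eta)$ positions in expectation.

The sets $T_\alpha$ are nearly disjoint by (16), and their expected sizes sum to at least $n-O(\eta)$. So they nearly cover $[n]$. For the same reason, $T^i$ and a shadow $\bar T^i$ of the complement of $S^i$ nearly cover $[n]$.

If $\alpha_i=0$, then $T_\alpha$ is nearly disjoint from $T^i$. If $\alpha_i=1$, then $T_\alpha$ is nearly disjoint from $\bar T^i$, and so nearly contained in $T^i$. Thus nearly all positions of $T_\alpha$ have membership vector $\alpha$. ∎

### D.4 From shadows to permutations

We use the standard dictatorship test that combines the Blum–Luby–Rubinfeld linearity test with Kalai's not-all-equal test [17, Section 7.1]. Let $f$ map subsets of $[n]$ to $\{0,1\}$.

- The first test draws independent uniform sets $S^1,S^2$ and puts $S^3=S^1\triangle S^2$. It rejects if $f(S^1)+f(S^2)+f(S^3)$ is odd.
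- The second gives each position an independent uniform non-constant membership vector. It rejects if $f(S^1)=f(S^2)=f(S^3)$.

If the two rejection probabilities sum to $\epsilon$, then for some $i$, $f(S)$ differs from $\mathbf 1[i\in S]$ on at most a fraction $18\epsilon$ of all sets.

To check the constant, suppose $\epsilon<1/18$. Soundness of the linearity test [17, Section 1.6] puts $f$ within distance $\epsilon$ of a parity of some $s$ coordinates. The second test rejects this parity with probability $\frac14+\frac34(-\frac13)^s$. This is at most $4\epsilon<\frac29$, which forces $s=1$.

Fix a non-primary type $\tau$. For each deterministic $S$, let $T(S)$ be the shadow constructed in D.3. It is a function of $(A,B,V)$. For each outcome and each position $j$, consider the function
$$f_j(S)=\mathbf 1[j\in T(S)].$$
By the Claim, the rejection probabilities of the $f_j$ have expected sum $O(\eta)$. So there is a map $\pi:[n]\to[n]$, depending on $(A,B,V)$, such that
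$$\mathbb E\,|T(\Omega)\,\triangle\,\pi^{-1}(\Omega)|=O(\eta) \tag{17}$$
whenever $\Omega\subseteq[n]$ is uniform and independent of $(A,B,V)$.

Now let $S$ be any random set, with shadow $T$. Take $\Omega$ uniform and independent of everything else. Each of $\Omega$ and $\Omega\triangle S$ is uniform and independent of $(A,B,V)$. So $T(\Omega)$ and $T(\Omega\triangle S)$ are shadows of them and satisfy (17). The Claim, applied to the triple $(S,\Omega,\Omega\triangle S)$, gives
$$\mathbb E\,|T\,\triangle\,\pi^{-1}(S)|=O(\eta). \tag{18}$$

Take $S=[n]\setminus\pi([n])$ in (18). Its preimage is empty, so $\mathbb E|S|=O(\eta)$. Changing $\pi$ at $|S|$ positions turns it into a permutation $\pi_\tau$, for which (18) still holds. For primary types, let $\pi_\tau$ be the identity.

Define a map $\iota$ from slots to primary slots by
$$\iota(x_w,j)=(x_1,\pi_{x_w}(j)),\qquad\iota(y_w,j)=(y_1,\pi_{y_w}(j)).$$
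For every random $\mathcal S\subseteq\Pi$, it has two properties.

**(P1)** There is a random set $J\subseteq\iota^{-1}(\mathcal S)$ with $J\preceq\mathcal S$ and $\mathbb E|\iota^{-1}(\mathcal S)\setminus J|=O(\eta)$.

**(P2)** If $J\preceq\mathcal S$, then $\mathbb E|J\setminus\iota^{-1}(\mathcal S)|=O(\eta)$.

For (P1), intersect $\iota^{-1}(\mathcal S)$ with the union of the shadows over all types, and use (18). For (P2), apply (P1) to $\Pi\setminus\mathcal S$ and then use (16).

### D.5 The permutations pass the test

Call a pair of slots *inside* $\mathcal S$ if $\iota$ maps both slots into $\mathcal S$. We first show that, for every check and every random $\mathcal S\subseteq\Pi$,
$$\mathbb E\,\#\{\text{left pairs inside }\mathcal S\}\le\mathbb E\,\#\{\text{right pairs inside }\mathcal S\}+O(\eta). \tag{19}$$

Apply (P1) separately to the $x$ part and the $y$ part of $\mathcal S$. Let $P$ be the set of positions whose left pair lies in the union of the two resulting sets. Then $\mathbb E|P|$ is within $O(\eta)$ of the left side of (19). In the notation of D.2, $J_1\cup J_2\preceq\mathcal S$.

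The set $J_1$ consists of primary slots of one family. Also $J_2\preceq\mathcal S'$, where $\mathcal S'$ is the part of $\mathcal S$ in the other family. By (8) and (15),
$$H(A_{J_1}\mid A_{J_2})\ge H(A_{J_1}\mid A_{\mathcal S'})-O(\Lambda)\ge\ell\,\mathbb E|P|-O(r\eta).$$
So (14) gives $\mathbb E|P'|\ge\mathbb E|P|-O(\eta)$. By (12) and (P2), all but $O(\eta)$ of the right pairs at positions in $P'$ are inside $\mathcal S$, in expectation. This proves (19).

We now apply (19) to the three remaining kinds of checks. Below, "almost all $j$" means all but $O(\eta)$ positions in expectation. The set $\Omega\subseteq[n]$ is uniform and independent of $(A,B,V)$, and $c_j$ is the pattern of table $j$.

*Product checks.* Take
$$\mathcal S=(\{y_1\}\times\Omega)\cup(\{x_1\}\times\pi_{x_w}(\Omega)).$$
Each left pair is inside $\mathcal S$ with probability $1/2$. The right pair at $j$ is inside with probability $1/2$ if
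$$\pi_{x_{uw}}(j)=\pi_{x_w}(\pi_{y_u}(j)), \tag{20}$$
and with probability $1/4$ otherwise. So (20) holds for almost all $j$.

The case $w=1$ shows that $\pi_{y_u}(j)=\pi_{x_u}(j)$ for almost all $j$. Define a right action of the free group by $j\cdot s=\pi_{x_s}(j)$ for each generator $s$. The case $(u,w)=(s,s^{-1})$ shows that $\pi_{x_{s^{-1}}}$ agrees with $\pi_{x_s}^{-1}$ at almost all positions. Composing with a permutation preserves the number of disagreements. Induction on word length therefore gives
$$\pi_{x_w}(j)=j\cdot w\qquad\text{for all $w\in K$ and almost all }j.$$

*Fixed-point checks.* Take $\mathcal S=\{x_1\}\times\Omega$. Each left pair is inside with probability $1/2$. The right pair at $j$ is inside with probability $1/4$ if $c_j(w)=c_j(1)$ and $\pi_{x_w}(j)\ne j$, and with probability $1/2$ otherwise. So for almost all $j$,
$$c_j(w)=c_j(1)\ \Longrightarrow\ j\cdot w=j.$$

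*Color checks.* Take $\mathcal S=\{x_1\}\times\{j:c_j(1)=i\}$. The left pair at $j$ is inside exactly when $c_j(1)=i$. The right pair is inside exactly when $c_j(w)=c_{\pi_{x_w}(j)}(1)=i$. Summing (19) over $i\in[k]$ shows that $c_j(w)=c_{j\cdot w}(1)$ for almost all $j$. So for almost all $j$,
$$j\cdot w=j\ \Longrightarrow\ c_j(w)=c_j(1).$$

Consequently, for almost all $j$,
$$\{w\in K:j\cdot w=j\}=\{w\in K:c_j(w)=c_j(1)\}\in\mathcal K.$$
The random action thus fails the test at $O(\eta)$ points in expectation. By hypothesis, each of its realizations fails at $\lambda n$ points or more. Hence $\lambda n=O(\eta)$, which is the second bound in (7). ∎
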